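# Explicit and Sharp Counterfactual Bounds for Continuous Outcomes with a Corrected Curvature Sensitivity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual inference asks what outcome an individual would have had under a treatment they did not receive. For continuous outcomes with multidimensional latent noise, the main theorem of Melnychuk, Frauen and Feuerriegel (2023) states that a bound $\kappa$ on the curvature of the level sets of the structural functions gives informative bounds on the expected counterfactual outcome. It gives no values for these bounds. In this paper, we determine when the theorem holds and replace it with quantitative results. We first show that it is false for every $\kappa>0$. We then add a moment condition on the factual gradient, which holds automatically at $\kappa=0$, and prove explicit informative bounds for every curvature and every noise dimension. Their joint dependence on the two sensitivity parameters has optimal order, and the range of moment exponents cannot be enlarged. For $\kappa=0$, we find the exact ignorance interval with two-dimensional noise. We also prove bounds that do not depend on the dimension and are optimal within a factor of $1.51$ on the rank scale.

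## 1 Introduction

A counterfactual question combines something that happened with something that did not: *this patient went untreated and recovered in ten days, so how long would recovery have taken with treatment?* Even a randomized trial cannot answer it. A trial reveals the distribution of each potential outcome, but not how the two are coupled.

There are two ways to proceed. (1) One can restrict the structural causal model (SCM) until the answer is unique, for example by assuming scalar noise that acts monotonically [2]. (2) One can allow multidimensional noise and report the *ignorance interval* of all answers compatible with the data. Its bounds are *informative* if they lie strictly inside the support of the outcome.

Melnychuk, Frauen and Feuerriegel [1] took the second route. They showed that smoothness alone is not informative, and introduced the Curvature Sensitivity Model (CSM), which bounds the principal curvatures of all level sets by $\kappa$. Their main result [1, Theorem 2] asserts that the CSM is informative for every $\kappa\ge0$ and every noise dimension $d\ge2$. A formula for $\kappa=0$ is proposed in [1, Lemma 3] with an informal proof, and sharp bounds for general $\kappa$ are left open.

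In this paper, we show that a second quantity matters. Curvature controls the *shape* of the level sets, whereas the posterior of the noise also depends on their *spacing*. At $\kappa=0$ the shape constrains the spacing. For $\kappa>0$, the spacing at the observed level set is arbitrary. The theorem of [1] therefore has to be corrected before it can be sharpened.

Our **main contributions** are:

1. We prove that the CSM is non-informative for every $\kappa>0$ and $d\ge2$ (Theorem 1).
2. We add a gradient condition and prove explicit informative bounds for all $\kappa$ and $d$, together with SCMs of matching order (Theorem 2).
3. For $\kappa=0$, with no added assumption, we prove dimension-free bounds (Theorem 3) and find the exact interval for $d=2$ (Theorem 4). The latter corrects [1, Lemma 3].

## 2 Related Work

**(1) Point counterfactual identification** is available for bijective generation mechanisms (BGMs) [2]. Recent work extends it to certain non-monotone triangular models [3], and describes the remaining ambiguity of bijective mechanisms when covariates are observed [4]. In our setting the noise has higher dimension than the outcome, so the mechanism cannot be inverted.

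**(2) Partial counterfactual identification** has been developed for discrete SCMs [5] and for functionals of the joint law of the potential outcomes [6, 7]. Our query instead conditions on a single value of a continuous outcome. The closest work is [1], from which we take the model, the query and the formula for the posterior. Two geometric ideas also come from there: bending counterfactual level sets around the factual one, and using curvature to obstruct this. Theorem 2 makes both quantitative.

**(3) Geometric tools.** We use the isoperimetric inequality in the cube [8, 9], Ball's theorems on cube sections [10] and log-concave functions [11], and the Meyer–Reisner theorem on floating bodies [12]. They are stated in Appendix A.

**Research gap.** We know of no earlier correction of [1, Theorem 2], and of no rigorous explicit bound for the CSM at any value of $\kappa$.

## 3 Partial Counterfactual Identification under Bounded Curvature

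### 3.1 Preliminaries

**Notation.** Let $\Omega=(0,1)^d$ with $d\ge2$. We write $|B|$ for volume, $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure, and $\delta(u)=\min_i\min(u_i,1-u_i)$ for the distance to $\partial\Omega$.

**SCMs.** The treatment $A$ is binary, the noise $U$ is uniform on $\Omega$ and independent of $A$, and $Y=f_A(U)$. The data are the distribution functions $F_j$ of $f_j(U)$ for $j=0,1$. Treatment $0$ is factual and treatment $1$ is counterfactual; the reverse case follows by relabelling. The support of $F_1$ is a compact interval $[y_-,y_+]$, and $q=F_1^{-1}$.

**Assumption $\kappa$** (the CSM of [1]). *The functions $f_0,f_1\in C^2(\Omega)$ have no critical points, and all principal curvatures of their level sets lie in $[-\kappa,\kappa]$.*

In [1], the absence of critical points is part of the requirement that the curvatures exist. It makes each $F_j$ continuous and strictly increasing on its support. Hence the *ranks* $R_j=F_j\circ f_j$ are uniformly distributed, and $f_1=q(R_1)$.

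**Task: counterfactual inference.** Fix a factual outcome $y'$ and put
$$t=F_0(y')\in(0,1),\qquad \tau=\min(t,1-t),\qquad E=\{f_0=y'\}.$$
As in [1, Lemmas 1 and 2], the factual density at $y'$ is $\varphi_0=\int_E\|\nabla f_0\|^{-1}d\mathcal H$, which is assumed finite. The posterior of the noise and the expected counterfactual outcome are
$$\nu=w\,\mathcal H|_E,\qquad w=\frac1{\varphi_0\|\nabla f_0\|},\qquad Q=\mathbb E(Y_1\mid A=0,Y=y')=\int q(R_1)\,d\nu. \tag{1}$$

The ignorance interval $[\underline Q,\overline Q]$ is given by the infimum and supremum of $Q$ over all SCMs that induce $F_0,F_1$ and satisfy the stated assumptions. We give formulas for $\underline Q$ only. Those for $\overline Q$ follow by replacing $f_1$ with $-f_1$, that is, $q(s)$ with $-q(1-s)$.

We call the data *smooth* if each $F_j$ is $C^2$ with positive derivative in the interior of its support. Smoothness is used only to construct SCMs, which we do by choosing ranks and setting $f_j=F_j^{-1}\circ R_j$. Our lower bounds on $\underline Q$ do not need it. All proofs are in Appendix B.

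### 3.2 Non-Informative Bounds for Positive Curvature

We start with two lemmas. The first builds ranks from families of graphs. The second shows that arbitrarily small curvature leaves the posterior free.

**Lemma 1** (Ranks from graphs). *Let $h\in C^\infty([0,1]^2)$ satisfy $h(0,\cdot)=0$, $h(1,\cdot)=1$, $h_r>0$ and $\int_0^1h(r,v)\,dv=r$. Then $u_1=h(R(u),u_2)$ defines a smooth, uniformly distributed function $R$ on $\Omega$ without critical points. Its level sets have at most one nonzero principal curvature, of size $|h_{vv}|/(1+h_v^2)^{3/2}$. If $R_0=R$, then $u_2$ has density $h_r(t,\cdot)$ under $\nu$.*

**Lemma 2** (Respacing). *Let $\kappa>0$, and let $\omega$ be a smooth, strictly positive probability density on $[0,1]$. There is a rank $R_0$ as in Lemma 1, with curvatures at most $\kappa$, such that $E=\{u_1=t\}$ and $w(u)=\omega(u_2)$.*

**Theorem 1** (Non-informative bounds of the CSM). *Let the data be smooth, $\kappa>0$ and $d\ge2$. Under Assumption $\kappa$, the query $Q$ attains every value in $(y_-,y_+)$. In particular, $\underline Q=y_-$ and $\overline Q=y_+$.*

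This contradicts [1, Theorem 2], already for uniform outcomes and functions that are $C^\infty$ on the closed cube. The gap is in Step 3 of the proof in [1]. That step concerns the *surface area* of $E$ inside a counterfactual sublevel set, but (1) weights the surface by $w$. In our examples $E$ and all counterfactual level sets are flat, and only the neighbours of $E$ are bent.

## 4 A Curvature–Gradient Sensitivity Model

### 4.1 Informative Bounds for Every Curvature

Respacing drains the posterior from most of $E$ by making the gradient large there. We therefore bound a moment of the gradient.

**Assumption $\Gamma$** (with exponent $p\in[1,\infty]$).
$$\Big\|\,\varphi_0\,\delta\,\|\nabla f_0\|\,\Big\|_{L^p(\nu)}=\|\delta/w\|_{L^p(\nu)}\le\Gamma .$$

This concerns only the observed level set, and the factor $\delta$ allows the gradient to blow up at $\partial\Omega$. The next lemma shows that the assumption is no restriction when $\kappa=0$.

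**Lemma 3** (Flat level sets). *Let $\kappa=0$. Then every sublevel set of $f_0$ or $f_1$ at an attained level is the intersection of $\Omega$ with a half-space. On each chord of $\Omega$, each $f_j$ is constant or strictly monotone. The weight $w$ is affine on $E$, and Assumption $\Gamma$ holds with $\Gamma=\sqrt2$ for every $p$.*

We now state our replacement for [1, Theorem 2].

**Theorem 2** (Explicit informative bounds). *Let $1<p\le\infty$ and $m=p/(p-1)$, with $m=1$ for $p=\infty$. Put*
$$s_0=\frac{\tau^2}{d\,(3+(d-1)\kappa)},\qquad s_1=\min\Big(1,\frac5\kappa\Big).$$
*Under Assumptions $\kappa$ and $\Gamma$, the following hold.*

*(i) For all $\kappa\ge0$, $d\ge2$ and $0<\Gamma<\infty$,*
$$\underline Q-y_-\ \ge\ \Big(\frac{\tau^2}{2d\,\Gamma}\Big)^{m}\int_0^1m(1-v)^{m-1}\big(q(s_0v)-y_-\big)\,dv\ >\ 0.$$

*(ii) For smooth data, $\kappa>0$ and $\Gamma\ge\frac12$,*
$$\underline Q-y_-\ \le\ \Big(\frac1{2\Gamma}\Big)^{m}\int_0^1\big(q(s_1v)-y_-\big)\,dv.$$

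*(iii) If instead $p=1$, the bounds are non-informative for all smooth data, $\kappa>0$ and $\Gamma\ge\frac12$.*

Theorem 2 has three consequences.

(1) On the rank scale, where $q(s)=s$, it gives
$$\underline Q\asymp\frac1{(1+\kappa)\,\Gamma^{m}}\qquad(\kappa>0,\ \Gamma\ge\tfrac12),$$
with constants depending only on $d$, $\tau$ and $p$.

(2) Both assumptions are needed. Information disappears as either $\kappa$ or $\Gamma$ tends to infinity, and the threshold $p>1$ is exact.

(3) By Lemma 3, part (i) contains the case $\kappa=0$ of [1, Theorem 2], which is the only value of $\kappa$ for which that theorem is true.

**Interpretation of $\Gamma$.** The quantity $\varphi_0\|\nabla f_0\|$ is the rate at which the factual rank responds to the noise. Thus $\Gamma$ limits how far a small change in the latent factors can move an individual within the untreated population. If $f_0$ is $L$-Lipschitz, one may take $p=\infty$ and $\Gamma=\varphi_0L/2$.

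### 4.2 The Identification Gap at Zero Curvature

The analyst rarely knows the number of latent factors. For flat level sets, we can remove the dependence on $d$ altogether.

**Theorem 3** (Dimension-free bounds). *Under Assumption $\kappa$ with $\kappa=0$, for every $d\ge2$,*
$$\underline Q\ \ge\ \int_0^{1/2}2(1-x)\,q\big(4t(1-t)x^2\big)\,dx+\frac14\,q(\tau).$$
*Moreover, every such SCM satisfies $\nu(R_1\ge\tau)\ge\frac14$.*

The value $q(\tau)$ is the smaller of the two answers given by monotone BGMs. So the counterfactual outcome reaches that value with probability at least $1/4$, whatever the dimension.

For $d=2$, the dimension used in the implementation of [1], we solve the problem exactly. For $c\in[0,1]$ and $x\in(0,1)$, define
$$\rho_c(x)=\begin{cases}4x^2,& x\le c/2,\\[2pt] \dfrac{c^2x}{c-x},& c/2\le x\le c/(1+c),\\[6pt] 1+c\,\dfrac{2x-1}{x},& x\ge c/(1+c).\end{cases}$$

**Theorem 4** (Sharp bounds in the plane). *For smooth data, $\kappa=0$ and $d=2$,*
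$$\underline Q=\min_{0\le c\le1}\int_0^12(1-x)\,q\big(\tau\rho_c(x)\big)\,dx .$$
*Without smoothness, the inequality $\ge$ still holds.*

A planar SCM is also an SCM in every higher dimension, so for smooth data this formula bounds $\underline Q$ from above for all $d$. The SCMs in its proof also show that the constant $1/4$ in Theorem 3 is optimal, because for $c>0$ we have $\rho_c(x)\ge1$ exactly when $x\ge1/2$.

**Example 1** (Uniform outcomes). Let $q(s)=s$. Theorem 3 gives $\underline Q\ge\frac5{24}t(1-t)+\frac\tau4\ge\frac{17}{48}\tau$. Direct integration gives
$$\int_0^12(1-x)\rho_{1/2}(x)\,dx=\tfrac{607}{384}-\tfrac78\log3-\tfrac18\log2<0.533 .$$
Hence, at $\kappa=0$ and in every dimension,
$$0.354\,\tau\le\underline Q\le0.533\,\tau,\qquad \overline Q=1-\underline Q .$$
The formula of [1, Lemma 3] gives $[\tau,1-\tau]$, which is too narrow. At the median it predicts the single value $1/2$, whereas the true interval contains $[0.267,0.733]$.

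## 5 Discussion

**Limitations.** Theorem 2 has optimal order in $\kappa$ and $\Gamma$, but we do not claim this for its dependence on $d$ and $\tau$. For $\kappa=0$ and $d\ge3$, we only place the endpoint between the values in Theorems 3 and 4. Whether the planar formula is exact in all dimensions remains open. Like $\kappa$, the parameter $\Gamma$ must come from domain knowledge.

**Conclusion.** Curvature alone is informative exactly when it vanishes, and then it is informative uniformly in the dimension. For positive curvature and smooth data, any non-trivial interval must rely on some further restriction. A gradient moment of any order above one is sufficient and yields bounds in closed form.

## References

[1] V. Melnychuk, D. Frauen, S. Feuerriegel. Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. *NeurIPS*, 2023. arXiv:2306.01424.

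[2] A. Nasr-Esfahany, M. Alizadeh, D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

[3] P. Tan, J. Chen, D. Du. Counterfactual identifiability beyond global monotonicity: non-monotone triangular structural causal models. arXiv:2605.04413, 2026.

[4] M. Braun, A. Daoud, J. M. Peña. Symmetries of counterfactuals: identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

[5] J. Zhang, J. Tian, E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

[6] Y. Fan, S. S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26, 2010.

[7] Y. Kawakami, J. Tian. Identification and bounding of joint expectation over potential outcomes. arXiv:2611.07536, 2026.

[8] H. Hadwiger. Gitterperiodische Punktmengen und Isoperimetrie. *Monatsh. Math.* 76, 1972.

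[9] L. Ambrosio, J. Bourgain, H. Brezis, A. Figalli. BMO-type norms related to the perimeter of sets. *Comm. Pure Appl. Math.* 69, 2016.

[10] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 1986.

[11] K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88, 1988.

[12] M. Meyer, S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata* 37, 1991.

[13] S. Nagy, C. Schütt, E. M. Werner. Data depth and floating body. arXiv:1809.10925, 2018.

[14] D. Cordero-Erausquin, M. Fradelizi, G. Paouris, P. Pivovarov. Volume of the polar of random sets and shadow systems. *Math. Ann.* 362, 2015.

[15] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.

## Appendix A. Background Materials

**(A1) Isoperimetry** [8; 9, (2.2)]. An open set $B\subset\Omega$ satisfies $\mathcal H(\partial B\cap\Omega)\ge4|B|(1-|B|)$. By scaling, every open cube $C\subset\Omega$ satisfies
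$$\mathcal H(\partial B\cap C)\ge2\min(|C\cap B|,|C\setminus B|).$$

**(A2) Cube slicing** [10]. Every hyperplane section of $\Omega$ has $\mathcal H$-measure at most $\sqrt2$.

**(A3) Ball's convexity theorem** [11]. If $g:\mathbb R^2\to[0,\infty)$ is log-concave, then
$$N_g(v)=\Big(\int_0^\infty r\,g(rv)\,dr\Big)^{-1/2}\in[0,\infty]$$
is convex. No condition on $g(0)$ is needed, as the following known argument shows (cf. [14]). We have $N_g(v)^{-2}=\int_0^\infty[\sigma\,g(v/\sigma)^{-1/3}]^{-3}d\sigma$. The bracket is the perspective of a convex function, so it is jointly convex in $(v,\sigma)$. By the Borell–Brascamp–Lieb inequality, integrating out one variable of a $(-\frac13)$-concave function gives a $(-\frac12)$-concave function.

**(A4) Floating bodies** [12, Theorem 3]. Suppose a hyperplane divides a centrally symmetric convex body of volume $1$ into volumes $\tau$ and $1-\tau$, with $0<\tau\le\frac12$. Then every closed half-space containing the centroid of the section contains volume at least $\tau$ of the body. For $\tau<\frac12$, this says that the centroid lies in the convex floating body; see [13] for the relation to half-space depth. For $\tau=\frac12$, the centroid is the centre of symmetry.

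## Appendix B. Proofs

### B.1 Positive curvature

**Proof of Lemma 1.** The implicit function theorem gives smoothness and $\|\nabla R\|=\sqrt{1+h_v^2}/h_r>0$. Also $|\{R<r\}|=\int_0^1h(r,v)\,dv=r$. The level sets are cylinders over plane graphs, which gives the curvature formula. On them,
$$\frac{d\mathcal H}{\|\nabla R\|}=h_r\,du_2\cdots du_d,$$
and this measure has total mass $1$. So $w=1/\|\nabla R\|$ on $E$, and the last claim follows. ∎

**Proof of Lemma 2.** For $\eta>0$, choose a smooth $\chi':[0,1]\to[-\eta,1]$ with $\chi'(t)=1$ and with integral zero over both $[0,t]$ and $[t,1]$. A narrow peak at $t$ with a shallow trough on each side will do. Let $\chi(r)=\int_0^r\chi'$. Then $\chi$ vanishes at $0$, $t$ and $1$, and $\chi'\ge-\eta$ implies $|\chi|\le\eta$. Put
$$h(r,v)=r+\chi(r)\,(\omega(v)-1).$$
The boundary and integral conditions of Lemma 1 hold. Further, $h_r=1-\chi'+\chi'\omega$ is at least $\min(1,\omega)$ where $\chi'\ge0$, and at least $1-\eta\max\omega$ elsewhere. Also $|h_{vv}|\le\eta\max|\omega''|$.

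For small $\eta$ we therefore have $h_r>0$ and curvature at most $\kappa$. Finally, $h(t,v)=t$ and $h_r(t,v)=\omega(v)$. ∎

**Proof of Theorem 1.** Take $R_0$ from Lemma 2 and $R_1(u)=u_2$. Then $Q=\int_0^1q(v)\omega(v)\,dv$. These values form a convex set. They approach $y_-$ and $y_+$ as $\omega$ concentrates at $0$ and at $1$, respectively. ∎

**Proof of Theorem 2.**

*Part (i).* Fix $0<s<s_0$, so that $s<\tau$. Put $K=(d-1)\kappa$ and
$$S=\{R_1<s\},\qquad \Sigma=\{R_1=s\},\qquad E'=E\cap\{R_1>s\}.$$

*Step 1: the surface $\Sigma$ is small.* The field $n=\nabla f_1/\|\nabla f_1\|$ is $C^1$, and it is the outer normal of $S$ along $\Sigma$. Up to sign, its divergence is the sum of the principal curvatures, so $\operatorname{div}n\le K$.

Apply the divergence theorem on $S$ to the compactly supported Lipschitz field $(\delta-\varepsilon)_+n$, and let $\varepsilon\downarrow0$. Since $\|\nabla\delta\|\le1$, $\delta\le\frac12$ and $|S|=s$, we obtain
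$$\int_\Sigma\delta\,d\mathcal H\le s\,(1+K/2). \tag{2}$$

*Step 2: the surface $E'\cup\Sigma$ is large.* The open set $B=\{R_0<t,\ R_1>s\}$ and its complement both have volume at least $\tau-s$. Its boundary in $\Omega$ lies in $E'\cup\Sigma$. The cube $\{\delta>r\}$ omits volume at most $2dr$ from $\Omega$, so (A1) gives
$$\mathcal H\big((E'\cup\Sigma)\cap\{\delta>r\}\big)\ge2(\tau-s-2dr).$$
Integrate over $0<r<(\tau-s)/(2d)$ and subtract (2). Using $\tau/d\le\frac12$, we get
$$\int_{E'}\delta\,d\mathcal H\ \ge\ \frac{(\tau-s)^2}{2d}-s\Big(1+\frac K2\Big)\ \ge\ \frac{\tau^2}{2d}-\frac{(3+K)s}2\ =\ \frac{\tau^2}{2d}\Big(1-\frac s{s_0}\Big).$$

*Step 3: from surface area to probability.* By Hölder's inequality,
$$\int_{E'}\delta\,d\mathcal H=\int_{E'}\frac\delta w\,d\nu\le\Gamma\,\nu(E')^{1/m}.$$
Therefore
$$\nu(R_1>s)\ge\Big(\frac{\tau^2}{2d\,\Gamma}\Big)^m\Big(1-\frac s{s_0}\Big)^m .$$
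Insert this into $Q-y_-=\int_0^1\nu(R_1>s)\,dq(s)$ and integrate by parts on $[0,s_0]$. This gives (i). The bound is positive because $q$ is strictly increasing.

*Part (ii).* We let the counterfactual sublevel sets grow as a narrow finger along $\{u_1=t\}$, and then respace the factual level sets.

*Step 1: the finger.* Choose a smooth $\theta:[0,\infty)\to[0,1]$, compactly supported in $(0,5/(2\kappa))$, with $\max\theta=1$ and $\max|\theta'|<\kappa$. For $0\le\lambda<1$, let
$$g_\lambda(z)=\int_{|z|}^\infty\frac{\lambda\theta(\xi)}{\sqrt{1-\lambda^2\theta(\xi)^2}}\,d\xi .$$
This function is smooth and nondecreasing in $\lambda$. It is constant and maximal near $z=0$, and it vanishes for $|z|\ge5/(2\kappa)$. Its graph has curvature $\lambda|\theta'|<\kappa$.

At a maximum of $\theta$, the function $1-\theta^2$ vanishes to at least second order. Hence $g_\lambda(0)\to\infty$ as $\lambda\uparrow1$, and we can choose $\lambda_*$ with $g_{\lambda_*}(0)=1$.

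Now run through two families of functions of $v\in[0,1]$:

- first $g_\lambda(v-t)$, as $\lambda$ goes from $0$ to $\lambda_*$;
- then $g_{\lambda_*}\big((|v-t|-\mu)_+\big)$, as $\mu$ goes from $0$ to $1$.

With a smooth parametrization that pauses at the junction, we obtain a smooth $H(\sigma,v)$ on $[0,1]^2$. It is nondecreasing in $\sigma$, with $H(0,\cdot)=0$ and $H(1,\cdot)=1$.

Let $H^\eta=(1-\eta)H+\eta\sigma$. Its $\sigma$-derivative is positive. By compactness, its graphs have curvature at most $\kappa$ for small $\eta>0$. Reparametrize by $r=\int_0^1H^\eta\,dv$, and define $R_1$ by Lemma 1 with $u_1$ and $u_2$ exchanged.

A point with $u_1=t$ and $u_2<1-\eta$ is reached during the first family. There $\int_0^1H(\sigma,v)\,dv\le s_1H(\sigma,t)$, so at such a point
$$R_1(u)\le s_1u_2+\eta. \tag{3}$$

*Step 2: the posterior.* Let $\varepsilon=(2\Gamma)^{-m}\le1$. Apply Lemma 2 to $\omega=\varepsilon+(1-\varepsilon)\omega_0$, where $\omega_0$ is any smooth probability density. Since $\mathcal H(E)=1$ and $w\ge\varepsilon$,
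$$\|\delta/w\|_{L^p(\nu)}\le\tfrac12\,\varepsilon^{-1/m}=\Gamma .$$
Letting $\eta\downarrow0$ in (3) gives $\underline Q\le\int_0^1q(s_1v)\omega(v)\,dv$. Concentrating $\omega_0$ at $0$ proves (ii).

*Part (iii).* All SCMs in the proof of Theorem 1 satisfy $\|\delta/w\|_{L^1(\nu)}=\int_E\delta\,d\mathcal H\le\frac12$. ∎

### B.2 Zero curvature in every dimension

**Proof of Lemma 3.** Let $f$ be $f_0$ or $f_1$. The unit normal is constant on each connected component of a level set, so the component lies in a hyperplane. It is open and closed in the section of $\Omega$ by that hyperplane, and therefore equals the section.

If the derivative of $f$ along a chord vanishes at one point, the chord thus lies in a level set. So $f$ is constant or strictly monotone on each chord, and $f(v)-f(u)$ has the sign of $\langle\nabla f(u),v-u\rangle$. This proves the first two claims.

For $y$ near $y'$, write $\{f_0=y\}=\{u\in\Omega:\langle n(y),u\rangle=\beta(y)\}$, where $n(y)$ is the unit gradient. Evaluating along a line transversal to $E$ shows that $n$ and $\beta$ are $C^1$. Differentiating $\langle n(f_0(u)),u\rangle=\beta(f_0(u))$ gives
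$$\|\nabla f_0(u)\|^{-1}=\beta'(y')-\langle n'(y'),u\rangle\qquad(u\in E).$$
So $w$ is affine.

For $u,v\in E$, the point $(u-\delta(u)v)/(1-\delta(u))$ also lies in $E$. As $w$ is positive and affine, $w(u)\ge\delta(u)w(v)$. Integrating over $v$ gives $w(u)\mathcal H(E)\ge\delta(u)$, and (A2) yields $\delta/w\le\sqrt2$. ∎

Theorem 3 rests on two further lemmas. The first eliminates the unknown weight. The second is a planar comparison with cones, in the spirit of Grünbaum's inequality [15].

**Lemma 4** (Affine weights). *Let $\kappa=0$, and let $Z$ be an affine function that takes both signs on $E$. Define $a,b>0$ by $a^2=\int_EZ_-\,d\mathcal H$ and $b^2=\int_EZ_+\,d\mathcal H$. Then*
$$\nu(Z>0)\ge\Big(\frac b{a+b}\Big)^2 .$$

*Proof.* Let $\pi(\lambda)=\nu(Z>\lambda w)$. We first show that $\pi^{-1/2}$ is convex. If $w$ is constant, then $\pi$ is log-concave by the Brunn–Minkowski inequality, which suffices. Otherwise, let
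$$g(r,z)=\frac{\mathcal H^{d-2}\{u\in E:\ w(u)=r,\ Z(u)>z\}}{\|\nabla_Ew\|},$$
where $\nabla_E$ is the gradient within $E$. This function is log-concave, again by Brunn–Minkowski. Since $\pi(\lambda)=\int_0^\infty r\,g(r,\lambda r)\,dr$, we have $\pi(\lambda)^{-1/2}=N_g(1,\lambda)$, and (A3) applies.

Put $\varrho=\sqrt{\pi(0)}\in(0,1)$. The function $\pi^{-1/2}$ is finite near $0$, so it has a supporting line
$$\pi(\lambda)^{-1/2}\ge\varrho^{-1}+k\lambda.$$
Here $k>0$, because $\pi(\lambda)\to1$ as $\lambda\to-\infty$. Using $\int_EZ_\pm\,d\mathcal H=\int(Z/w)_\pm\,d\nu$, we obtain
$$b^2=\int_0^\infty\pi(\lambda)\,d\lambda\le\frac\varrho k,\qquad a^2=\int_{-\infty}^0(1-\pi(\lambda))\,d\lambda\ge\frac1k\int_1^{1/\varrho}(1-z^{-2})\,dz=\frac{(1-\varrho)^2}{k\varrho}.$$
Thus $a/b\ge(1-\varrho)/\varrho$, which is the claim. ∎

**Lemma 5** (Crossing chords). *Let a chord $PP'$ divide a planar convex body $K$ of area $1$ into areas $t$ and $1-t$. Let a line cross the chord transversally at $P+x(P'-P)$, where $0<x\le\frac12$. Then the part of $K$ on the side of $P$ has area $s\ge4t(1-t)x^2$.*

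*Proof.* After an area-preserving affine map, $P=(0,0)$, $P'=(1,0)$, and the line is $\{z_1=x\}$. It meets $K$ in the segment from $(x,-k_-x)$ to $(x,k_+x)$, with $k_\pm>0$.

Let $C=\{-k_-z_1\le z_2\le k_+z_1\}$. By convexity, $C\cap\{z_1\le x\}\subset K$ and $K\cap\{z_1\ge x\}\subset C$. With $e=|K\setminus C|$, this gives
$$s=e+\tfrac12x^2(k_++k_-).$$

Let $T_\pm$ be the areas of $K\cap C$ above and below the first axis. A supporting line at $P'$ gives $K\subset\{z_1+\lambda z_2\le1\}$ for some $\lambda\in\mathbb R$. Hence
$$1/T_\pm\ge2\,(1/k_\pm\pm\lambda).$$
Indeed, when the right side is positive, it is the reciprocal area of the triangle that the supporting line cuts from that half of $C$. Otherwise the inequality is trivial.

Adding the two inequalities gives $1/T_++1/T_-\ge8/(k_++k_-)$. Therefore
$$\frac{k_++k_-}8\ge\frac{T_+T_-}{T_++T_-}\ge T_+T_-\ge t(1-t)-e .$$
So $s\ge4x^2t(1-t)+(1-4x^2)e\ge4x^2t(1-t)$. ∎

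**Proof of Theorem 3.** Fix $0<s<\tau$. By Lemma 3, there are affine functions $X,Z$ with $\{R_0<t\}=\{X<0\}$ and $\{R_1<s\}=\{Z<0\}$ in $\Omega$. We claim that
$$\nu(R_1>s)\ge(1-\xi)^2,\qquad \xi=\min\Big(\frac12,\sqrt{\frac s{4t(1-t)}}\Big). \tag{4}$$

Define $a,b\ge0$ by the formulas in Lemma 4. Since $s<\tau$, (A4) shows that $Z$ is positive at the centroid of $E$. Thus $a<b$. If $a=0$, then $\nu(Z>0)=1$ and (4) holds.

Otherwise $Z$ takes both signs on $E$. Then $(Z(U),X(U))$ has a bounded log-concave density $g$, given by the volumes of the fibres. It has bounded support and is positive near the origin. By (A3), $K=\{N_g\le\sqrt2\}$ is a convex body.

In polar coordinates, the area of $K$ in any cone with apex $0$ equals the integral of $g$ over that cone. Hence $K$ has area $1$, the first axis divides it into areas $t$ and $1-t$, and its area to the left of the second axis is $s$.

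The squared radii of $K$ along the first axis are $2\int z_\mp\,g(z,0)\,dz$. The function $g(\cdot,0)$ is proportional to the density of $Z$ under $\mathcal H|_E$, so these radii are in the ratio $a:b$. Lemma 5 applies with $x=a/(a+b)<\frac12$ and gives $x\le\xi$. Lemma 4 now gives (4).

Let $V$ have density $2(1-x)$ on $(0,1)$. Inequality (4) says that, under $\nu$, the rank $R_1$ stochastically dominates the variable equal to $4t(1-t)V^2$ if $V<\frac12$ and to $\tau$ otherwise. Both assertions follow, since $q$ is increasing and $\mathbb P(V\ge\frac12)=\frac14$. ∎

### B.3 Zero curvature in the plane

**Proof of Theorem 4.** The integral is continuous in $c$ by dominated convergence, so the minimum exists. Steps 1–3 prove the lower bound and Step 4 proves sharpness.

*Step 1: reduction to a chord through the centre.* If $R_1$ is constant on the chord $E$, then $E$ is a counterfactual level set and $R_1\in\{t,1-t\}$ on it. So $Q\ge q(\tau)$, which is the value at $c=0$.

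Otherwise, parametrize $E$ by $z(x)=P+x(P'-P)$ so that $R_1(z(x))$ increases. By Lemma 3, the posterior density of $x$ is affine, and hence a mixture of $2(1-x)$ and $2x$. Thus
$$Q\ge\int_0^12(1-x)\,q\big(R_1(z(x))\big)\,dx .$$

The smaller side of $E$ is a triangle or a trapezoid. Together with its reflection in the midpoint of $E$, it forms a rectangle of area $2\tau$ inside the square. Map this rectangle affinely onto the unit square, keeping the names of the points. Then
$$z(x)=x\,(1,1)+(1-2x)P .$$

Call the intersection of the open square with an open half-plane a *cap*. The counterfactual sublevel sets give an increasing family of caps $D_x$, where the boundary line of $D_x$ passes through $z(x)$. The rank at $z(x)$ is at least $2\tau|D_x|$. It therefore suffices to find one $c\in[0,1]$ with
$$2|D_x|\ge\rho_c(x)\qquad\text{for all }x. \tag{5}$$

The boundary line of $D_{1/2}$ passes through the centre. After a symmetry of the square, $D_{1/2}=\{\Lambda>0\}$, where
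$$\Lambda(u)=\alpha(1-u_2)+(1-\alpha)u_2-u_1,\qquad\alpha\in[0,1].$$
We choose $c=\Lambda(P)\in[0,1]$. Then $\Lambda(z(x))=c(1-2x)$.

*Step 2: the third branch of $\rho_c$.* Let $x<\frac12$, and let $D\subset D_{1/2}$ be any cap whose boundary line passes through $z=z(x)\in[x,1-x]^2$. Its open half-plane contains one or both of $(0,0)$ and $(0,1)$, and neither of the other two vertices. So there are two cases.

- **(T)** $D$ is a trapezoid with bottom side $a\le\alpha$ and top side $b\le1-\alpha$. Then $2|D|=a+b$, $z_1=(1-z_2)a+z_2b$, and
$$\Lambda(z)=(1-z_2)\,[\alpha-a]+z_2\,[1-\alpha-b].$$

- **(Δ)** $D$ is a triangle. After replacing $u_2$ by $1-u_2$ and $\alpha$ by $1-\alpha$ if needed, its vertices are $(0,0)$, $(a,0)$ and $(0,b)$, with $a\le\alpha$ and $b\le1$. Then $2|D|=ab$, $z_1/a+z_2/b=1$, and
$$\Lambda(z)=(1-z_2)\,[\alpha-a]+z_2\,[1-\alpha]+\frac{z_2}b\,[a(1-b)].$$

In each case the square brackets are nonnegative and sum to $1-2|D|$. Their coefficients lie in $[x,1-x]$; for the last one, note that $z_2\le z_2/b\le1-z_1$. Hence
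$$x\,(1-2|D|)\ \le\ c\,(1-2x)\ \le\ (1-x)(1-2|D|). \tag{6}$$

For $x<\frac12$, the left inequality gives $2|D_x|\ge1+c(2x-1)/x$. For $x>\frac12$, reflect the cap complementary to $D_x$ in the centre. The result lies in $D_{1/2}$ and has boundary line through $z(1-x)$. The right inequality in (6), applied at $1-x$, then gives the same bound. At $x=\frac12$ the bound is an equality. This proves (5) for $x\ge c/(1+c)$.

*Step 3: the first two branches.* Let $x<c/(1+c)$, so that $x<\frac12$ and $cx<c-x$. The function $\phi(v)=v^2x/(v-x)$ decreases on $(x,2x]$ and increases afterwards. Hence
$$\rho_c(x)=\min_{x<v\le c}\phi(v)\le\phi\Big(\frac x{1-x}\Big)=\frac x{1-x}.$$

If $D_x$ is of type (T), then $x\le z_1\le(1-x)(a+b)$, and (5) follows.

If $D_x$ is of type (Δ), write $P=(P_1,P_2)$ and put $k=P_1+aP_2/b\ge0$. The equation $z_1/a+z_2/b=1$ and the definition of $c$ give
$$ab=\frac{a^2x}{a-x-(1-2x)k},\qquad c\ge a(1-P_2)-P_1\ge a-k,$$
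where the denominator is positive. If $a\le c$, then $ab\ge\phi(a)\ge\rho_c(x)$.

Otherwise $a=c+e$ with $0<e\le k$. The denominator is then at most
$$c-x+2xe\le(c-x)(1+2e/c),$$
while $a^2\ge c^2(1+2e/c)$. So $ab\ge\phi(c)\ge\rho_c(x)$. This completes (5).

*Step 4: sharpness.* Return to the original coordinates. By continuity, it suffices to approach the value of the integral for each $c\in(0,1)$. We may assume $t=\tau$, replacing the constructed $R_0$ by $1-R_0$ otherwise.

For the factual rank, apply Lemma 1 to
$$h(r,v)=(1-v)\,\beta(r)+v\,(2r-\beta(r)),$$
where $\beta$ is smooth, $\beta(0)=0$, $\beta(1)=1$ and $0<\beta'<2$. All level sets are straight. Since $\tau\le\frac12$, we can let $\beta(\tau)\to0$ and $\beta'(\tau)\to2$. The posterior then converges weakly in $\Omega$ to the law of $(2\tau V,V)$, where $V$ has density $2(1-x)$. Thus every smooth uniform rank $R_1$ with straight level sets and no critical points satisfies
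$$\underline Q\le\int_0^12(1-x)\,q\big(R_1(2\tau x,x)\big)\,dx. \tag{7}$$

For the counterfactual rank, associate a chord with each $(a,b)\in[0,1]\times[0,2]$. It joins $(a,0)$ to $(0,b)$ if $b\le1$, and to $(b-1,1)$ if $b\ge1$. The area on its left is $ab/2$ or $(a+b-1)/2$, respectively.

Consider a path from $(0,0)$ to $(1,2)$ with nondecreasing coordinates. Its chords cover $\Omega$, and distinct ones are disjoint in $\Omega$. Assigning to each point the area to the left of its chord defines a uniform rank.

Call the path *admissible* if it is smooth, has nonzero velocity, and has $b=1$ on a parameter interval of positive length. The endpoints of the chord and the area then depend smoothly on the parameter. For a chord that meets $\Omega$, the normal velocities of its two endpoints are nonnegative and not both zero. So every interior point has positive normal velocity, and the area has positive derivative. By the inverse function theorem, the rank is smooth and has no critical points. Hence (7) applies.

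The polygonal path
$$(0,0)\to(2\tau c,\,c)\to(2\tau c,\,2)\to(1,2)$$
is a uniform limit of admissible paths: insert a short step in $a$ at $b=1$ and round the corners. The ranks converge pointwise, because each point of $\Omega$ lies on exactly one chord of the limiting path. So (7) also holds for the limiting rank.

For the limiting path, the chord through $(2\tau x,x)$ is as follows.

| Range of $x$ | $a$ | $b$ |
|---|---|---|
| $x\le c/2$ | $4\tau x$ | $2x$ |
| $c/2\le x\le c/(1+c)$ | $2\tau c$ | $cx/(c-x)$ |
| $x\ge c/(1+c)$ | $2\tau c$ | $1+2\tau\,(1+c-c/x)$ |

In each row, the area on the left of the chord is $\tau\rho_c(x)$. Substituting this into (7) completes the proof. ∎
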